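# A short proof of consistency of covariance-based identification for stochastic LPV models with white inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mejari and Petreczky proposed an algorithm that estimates an affine linear parameter-varying state-space model in innovation form from empirical covariances. We give a short, self-contained proof of its consistency, after correcting one misprinted step. The setting is theirs: i.i.d. scheduling with uncorrelated components, white input and noise, mean-square stability, Hankel selections of full rank, and convergent empirical covariances. The sample size tends to infinity first, and the number of Riccati iterations second. The proof takes place in one Hilbert space, on which the scheduling acts by isometries with orthogonal ranges. There the selected rows of a Hankel matrix give the state process, and one projection formula gives both state equations and the Riccati recursion.

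**Keywords:** linear parameter-varying systems, stochastic realization, consistency.

## 1. Introduction

*Linear parameter-varying* (LPV) models describe systems whose dynamics depend on a measured scheduling signal (Tóth, 2010). When the dependence is affine and there is no noise, a state-space model can be computed from a Hankel matrix (Petreczky et al., 2017), and even from a small selection of its entries (Cox et al., 2018). For noisy systems without an exogenous input, Petreczky and Vidal (2018) developed a realization theory, building on Desai (1986) and Frazho (1986). Mejari and Petreczky (2019a) turned it into an estimator.

Inputs were added in Mejari and Petreczky (2019b), cited below as MP. That paper splits the output into an input-driven part and a noise-driven part, realizes each from covariances, and joins the two models. Its main result, Lemma 6, is that the resulting estimator is consistent. The supporting arguments use nine auxiliary lemmas, nine results of Petreczky and Vidal (2018), and the minimality theory of rational formal power series. Rouphael et al. (2024a,b) treat other switching signals and also address minimality. They too rely on Petreczky and Vidal (2018) for the innovation form and the Riccati recursion.

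We prove the consistency result (Theorem 1) under the hypotheses of MP, using only linear algebra and orthogonal projections. The decomposition results, Lemmas 1 and 2 of MP, are proved along the way. Three observations shorten the argument.

1. Delaying a process and multiplying it by a normalized scheduling component is an isometry of one fixed Hilbert space. The decomposition follows by applying to the system equations a projection that commutes with these isometries.
2. The selected rows and columns of the Hankel matrix correspond to vectors in this space. The rows give a state and the columns give a dual basis. This identifies the Ho–Kalman matrices and proves their stability, with no theory of reachability, observability or isomorphism.
3. A single formula for projecting onto the past gives both state equations, the Riccati recursion and its convergence.

The tools have a history. Taking the projection of the future onto the past as the state is due to Akaike (1974), and obtaining the Riccati recursion from finite pasts is classical (Faurre, 1976; Lindquist and Picci, 2015). Petreczky and Vidal (2018) carry this projection approach over to bilinear systems. Shifts on Fock space were applied to bilinear realization by Frazho (1981), and isometries with orthogonal ranges are studied in Popescu (1989). Stability of minimal realizations of square summable series appears in Petreczky and Vidal (2018) and Jury et al. (2020). Our contribution is the short route from these ideas to the theorem. No result of these works is assumed.

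One step of the algorithm is misprinted in MP, and the printed version is not consistent. We prove the theorem for the step that MP says it intends (Remark 3).

Section 2 states the problem and Section 3 sets up the Hilbert space. Sections 4, 5 and 6 treat decomposition, realization and identification. Section 7 works out an example. The proofs are in Appendix A.

**Notation.** Processes are indexed by $\mathbb Z$, and $(a,b)$ denotes stacked vectors. Let $\Sigma=\{1,\dots,n_\mu\}$. We write $\Sigma^*$ for the words over $\Sigma$, $\epsilon$ for the empty word, $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$, and $|w|$ for length. For scalars, matrices or operators $F_\sigma$ and $w=\sigma_1\cdots\sigma_k$, put $F_w=F_{\sigma_k}\cdots F_{\sigma_1}$ and $F_\epsilon=I$. Thus $F_{ww'}=F_{w'}F_w$. Matrix norms are Frobenius norms.

## 2. Problem formulation

An *affine LPV state-space* (LPV-SSA) representation of an output $y$, with input $u$, scheduling $\mu$ and noise $v$, is a system

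$$
\begin{aligned}
x(t+1)&=\sum_{\sigma\in\Sigma}\big(A_\sigma x(t)+B_\sigma u(t)+K_\sigma v(t)\big)\mu_\sigma(t),\\
y(t)&=Cx(t)+Du(t)+v(t).
\end{aligned}\tag{1}
$$

**Problem 1 (Realization).** Compute the matrices of a representation (1) from covariances of the observed processes.

**Problem 2 (Identification).** From one sample path $\{y(t),u(t),\mu(t)\}_{t=1}^N$, compute estimates that converge to the matrices of a representation (1) and to its noise covariances $E[v(t)v(t)^T\mu_\sigma^2(t)]$.

## 3. Properties of LPV-SSA representations

**Assumption 1.** The process $\mu$ is i.i.d., $\mu_1\equiv1$, and $E[\mu_\sigma(t)\mu_\tau(t)]=p_\sigma\delta_{\sigma\tau}$ with $p_\sigma>0$.

For a process $r$, define the *shifts*

$$(S_\sigma r)(t)=r(t-1)\,\mu_\sigma(t-1)/\sqrt{p_\sigma}.\tag{2}$$

Then $S_1$ is the unit delay, and $S_wr$ is the process called $\mathbf z^{\mathbf r}_w$ in MP. Let $\mathcal F^r_t$ be the $\sigma$-algebra generated by $\{r(k)\}_{k\le t}$ and $\{\mu(k)\}_{k<t}$.

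**Definition 1.** A process $r$ is *zero mean wide sense stationary with respect to $\mu$* (ZMWSSI) if

- (a) $\mathcal F_t^r$ is independent of $\{\mu(k)\}_{k\ge t}$ for every $t$;
- (b) the processes $S_wr$, $w\in\Sigma^*$, are zero mean, square integrable and jointly wide sense stationary.

It is *white* if, in addition, $E[r(t)r(t)^T]>0$ and $E[r(t)(S_wr)(t)^T]=0$ for all $w\in\Sigma^+$.

Suppose that $r$ is ZMWSSI and that $h,h'$ are square integrable scalar processes adapted to $\mathcal F^r$. Then $S_\sigma h$ is adapted too, and (a) gives

$$E[(S_\sigma h)(t)\,(S_\tau h')(t)]=\delta_{\sigma\tau}\,E[h(t-1)h'(t-1)].\tag{3}$$

Call a family $\{F_\sigma\}$ *stable* if $\sum_\sigma F_\sigma\otimes F_\sigma$ has spectral radius less than one. This is equivalent to

$$s_k:=\sum_{|w|=k}\|F_w\|^2\longrightarrow0.\tag{4}$$

Indeed, $Z_k=(\sum_\sigma F_\sigma\otimes F_\sigma)^k=\sum_{|w|=k}F_w\otimes F_w$ satisfies $\|Z_k\|\le s_k=\mathrm{vec}(I)^TZ_k\,\mathrm{vec}(I)$.

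**Definition 2.** A tuple $(\{A_\sigma,L_\sigma\},C,D,z,\eta)$ is a *stationary representation* of $Cz+D\eta$ if

$$z=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma(A_\sigma z+L_\sigma\eta),\tag{5}$$

the family $\{\sqrt{p_\sigma}A_\sigma\}$ is stable, $\eta$ is white, $(z,\eta)$ is ZMWSSI, and $E[\eta(t)(S_wz)(t)^T]=0$ for all $w\in\Sigma^*$.

System (1) is *stationary with input $u$* if $E[v(t)u(t)^T]=0$ and $(\{A_\sigma,[K_\sigma\ B_\sigma]\},C,[I\ D],x,(v,u))$ is a stationary representation.

**Assumption 2.** The output $y$ has a stationary representation (1) with input $u$.

Assumptions 1 and 2 hold throughout. We fix such a representation of least dimension $n_x$, and put $\xi=(v,u)$ and $\Lambda_u=E[u(t)u(t)^T]$.

**Remark 1 (Comparison with MP).** These are the definitions of MP, shortened in two ways. Since $\mu$ is i.i.d., condition (a) is equivalent to the conditional independence required there. By (3), the conditions imposed there on covariances weighted by $\mu_\sigma^2$ reduce to the unweighted ones above. The extra integrability hypothesis called SII in MP is not needed.

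Two points of reading should be noted. MP does not spell out that distinct components of $\mu$ are uncorrelated, but uses this in its proofs. Also, its Definition 4 prints the last condition of our Definition 2 with state and noise interchanged, which would force $L_\sigma=0$.

We now build the Hilbert space. Cancelling common final letters by (3), and then using whiteness, gives

$$E[(S_w\xi)(t)(S_{w'}\xi)(t)^T]=\delta_{ww'}\,E[\xi(0)\xi(0)^T].$$

Let $\mathcal H$ consist of the scalar processes

$$h=\sum_{w\in\Sigma^*}\theta_w^TS_w\xi,\qquad\sum_w\|\theta_w\|^2<\infty,$$

where the series converges in mean square at each time. It is a Hilbert space under $\langle h,h'\rangle=E[h(t)h'(t)]$, which does not depend on $t$. Evaluation at time $t$ is an isometry into $L^2$, so projections in $\mathcal H$ are the usual linear least-squares estimates at each time.

A vector process *lies in* a subspace if its coordinates do. Operators and spans are understood coordinatewise, and $\langle r,r'\rangle=E[r(t)r'(t)^T]$. For $r$ in $\mathcal H$, put

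$$\mathcal H^r=\overline{\mathrm{span}}\{S_wr:w\in\Sigma^*\},\qquad\mathcal P^r=\overline{\mathrm{span}}\{S_wr:w\in\Sigma^+\}.$$

We call $\mathcal P^r$ the *past* of $r$.

**Lemma 1.**

- (i) The shifts map $\mathcal H$ into itself and satisfy $S_\sigma^*S_\tau=\delta_{\sigma\tau}I$. For every $h\in\mathcal H$, $\sum_{|w|=k}\|S_w^*h\|^2\to0$, where $S_w^*=(S_w)^*$.
- (ii) Every vector process in $\mathcal H$ is ZMWSSI.
- (iii) Let $\eta$ be a white process in $\mathcal H$, let $\{\sqrt{p_\sigma}A_\sigma\}$ be stable, and let $z$ be a ZMWSSI solution of (5). Then $z$ lies in $\mathcal P^\eta$, and $(\{A_\sigma,L_\sigma\},C,D,z,\eta)$ is a stationary representation for any $C,D$.

The proof is in Appendix A.1. In particular, $x$ and $y$ lie in $\mathcal H$.

## 4. Decomposition of the output

Let $x^d$ and $y^d$ be the projections of $x$ and $y$ onto $\mathcal H^u$. Put $x^s=x-x^d$ and $y^s=y-y^d$. The *innovation* $e$ is $y^s$ minus its projection onto $\mathcal P^{y^s}$. The processes $y^d$, $y^s$ and $e$ depend only on $(y,u,\mu)$.

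**Lemma 2 (Decomposition).**

- (i) The tuples $(\{A_\sigma,B_\sigma\},C,D,x^d,u)$ and $(\{A_\sigma,K_\sigma\},C,I,x^s,v)$ are stationary representations of $y^d$ and $y^s$. Moreover, $\mathcal H^{y^s}\perp\mathcal H^u$.
- (ii) The process $(e,u)$ is white and $\langle e,u\rangle=0$. Also, $e$ is the error in projecting $y$ onto the closed span of $\mathcal P^y$ and $\mathcal H^u$.
- (iii) Let $(\{A^d_\sigma,B^d_\sigma\},C^d,D^d,\hat x^d,u)$ and $(\{A^s_\sigma,K^s_\sigma\},C^s,I,\hat x^s,e)$ be any stationary representations of $y^d$ and $y^s$. Then

$$
\tilde A_\sigma=\begin{bmatrix}A^d_\sigma&0\\0&A^s_\sigma\end{bmatrix},\quad
\tilde B_\sigma=\begin{bmatrix}B^d_\sigma\\0\end{bmatrix},\quad
\tilde K_\sigma=\begin{bmatrix}0\\K^s_\sigma\end{bmatrix},\quad
\tilde C=[C^d\ \ C^s],\quad\tilde D=D^d\tag{6}
$$

define a stationary representation of $y$ with input $u$, state $(\hat x^d,\hat x^s)$ and noise $e$.

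The proof is in Appendix A.2.

## 5. Realization algorithms

### 5.1 The Ho–Kalman algorithm on a selection

Let $M$ be a matrix-valued function on $\Sigma^+$. Its *Hankel matrix* has entry $M(ba)_{kl}$ in row $(a,k)$ and column $(b,l)$, where $a\in\Sigma^*$ and $b\in\Sigma^+$. A *selection* is a choice of $n$ rows $(a_i,k_i)$ and $n$ columns $(b_j,l_j)$. It determines the matrices

$$
\begin{aligned}
[H]_{ij}&=M(b_ja_i)_{k_il_j},&[H_\sigma]_{ij}&=M(b_j\sigma a_i)_{k_il_j},\\
[H'_\sigma]_{il}&=M(\sigma a_i)_{k_il},&[H'']_{kj}&=M(b_j)_{kl_j}.
\end{aligned}\tag{7}
$$

The selection is *regular* if $H$ is invertible and $n$ is the rank of the Hankel matrix. The algorithm of Cox et al. (2018) returns

$$\hat A_\sigma=H^{-1}H_\sigma,\qquad\hat G_\sigma=H^{-1}H'_\sigma,\qquad\hat C=H''.\tag{8}$$

The next lemma serves both components of the output.

**Lemma 3 (A selection gives a state).** Let $r$ lie in $\mathcal H$, and let $\Pi$ be the projection onto $\mathcal P^r$. Let $V_\sigma=c_\sigma S_\sigma$ with constants $c_\sigma>0$, and put $M(w)=\langle y,V_wr\rangle$.

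Then the Hankel matrix of $M$ has rank at most $n_x$. For any regular selection, the family $\{\hat A_\sigma/c_\sigma\}$ is stable, and some $\hat x$ in $\mathcal P^r$ satisfies

$$\Pi y=\hat C\hat x,\qquad\Pi V_w^*\hat x=\hat A_w\hat x\quad(w\in\Sigma^*),\qquad\langle V_\sigma^*\hat x,r\rangle=\hat G_\sigma.\tag{9}$$

The proof is in Appendix A.3.

### 5.2 Correlation analysis: realizing $y^d$

For $w\in\Sigma^*$, put $\Psi_{u,y}(w)=p_w^{-1/2}\langle y,S_wu\rangle\Lambda_u^{-1}$.

**Lemma 4.** Let $(A^d_\sigma,B^d_\sigma,C^d)$ be the output of (8) for a regular selection of $\Psi_{u,y}$, and let $D^d=\Psi_{u,y}(\epsilon)$. Then, for some $\hat x^d$, the tuple $(\{A^d_\sigma,B^d_\sigma\},C^d,D^d,\hat x^d,u)$ is a stationary representation of $y^d$.

### 5.3 Covariance realization: realizing $y^s$

For $w\in\Sigma^+$, put $\Psi_{y^s}(w)=\langle y^s,S_wy^s\rangle$. Let $(\sqrt{p_\sigma}A^s_\sigma,\,G_\sigma,\,C^s)$ be the output of (8) for a regular selection of $\Psi_{y^s}$. Let $T_\sigma=\langle S_\sigma y^s,S_\sigma y^s\rangle$, which equals $\langle y^s,y^s\rangle$. Starting from $P^0=0$, iterate

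$$
\begin{aligned}
Q^i_\sigma&=p_\sigma\big(T_\sigma-C^sP^i(C^s)^T\big),\\
K^i_\sigma&=\big(\sqrt{p_\sigma}\,G_\sigma-p_\sigma A^s_\sigma P^i(C^s)^T\big)(Q^i_\sigma)^{-1},\\
P^{i+1}&=\sum_\sigma\Big(p_\sigma A^s_\sigma P^i(A^s_\sigma)^T+K^i_\sigma Q^i_\sigma(K^i_\sigma)^T\Big).
\end{aligned}\tag{10}
$$

This is the recursion of MP, whose $\hat P^i_\sigma$ is our $p_\sigma P^i$.

**Lemma 5.** Every $Q^i_\sigma$ is positive definite, $Q^i_\sigma\to E[e(t)e(t)^T\mu_\sigma^2(t)]$, and $K^i_\sigma$ converges to a matrix $K^s_\sigma$. For some $\hat x^s$, the tuple $(\{A^s_\sigma,K^s_\sigma\},C^s,I,\hat x^s,e)$ is a stationary representation of $y^s$.

Lemmas 4 and 5 are proved in Appendix A.4. Together with Lemma 2(iii), they solve Problem 1.

**Remark 2.** By (9), $M(\sigma w)=\hat C\hat A_w\hat G_\sigma$. Any other triple of dimension $n$ with this property factors $H$ into square observability and reachability matrices, so (8) returns that triple up to a change of basis. Hence Lemmas 4 and 5 hold for every minimal realization of $\Psi_{u,y}$ and $\Psi_{y^s}$, as in MP.

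## 6. Identification algorithm

Let $\langle\cdot,\cdot\rangle_N$ denote the empirical covariance along the observed path. It is $1/N$ times the sum over those $t\le N$ for which both arguments are available.

**Algorithm** (MP, Algorithm 4). The inputs are the data, the constants $p_\sigma$ and $\Lambda_u$, two selections, and a number of iterations $\mathcal I$. Only the words required by (7) and the word $\epsilon$ are used.

1. Compute $\Psi^N_{u,y}(w)=p_w^{-1/2}\langle y,S_wu\rangle_N\Lambda_u^{-1}$.
2. Apply (8) to $\Psi^N_{u,y}$ with the first selection, obtaining $A^d_\sigma,B^d_\sigma,C^d$. Put $D^d=\Psi^N_{u,y}(\epsilon)$.
3. Solve the linear equation
$$X=\sum_\sigma p_\sigma\big(A^d_\sigma X(A^d_\sigma)^T+B^d_\sigma\Lambda_u(B^d_\sigma)^T\big),\tag{11}$$
and subtract the covariances of the deterministic part:
$$
\begin{aligned}
\Psi^N_{y^s}(\sigma w)&=\langle y,S_{\sigma w}y\rangle_N-\sqrt{p_{\sigma w}}\,C^dA^d_w\big(A^d_\sigma X(C^d)^T+B^d_\sigma\Lambda_u(D^d)^T\big),\\
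T^N_\sigma&=\langle S_\sigma y,S_\sigma y\rangle_N-C^dX(C^d)^T-D^d\Lambda_u(D^d)^T.
\end{aligned}\tag{12}
$$
4. Apply (8) to $\Psi^N_{y^s}$ with the second selection. Run (10), with $T^N_\sigma$ in place of $T_\sigma$, up to $i=\mathcal I$.
5. Assemble the matrices as in (6), with $K^{\mathcal I}_\sigma$ in place of $K^s_\sigma$. Return them as $\tilde A^N_\sigma,\tilde B^N_\sigma,\tilde K^{N,\mathcal I}_\sigma,\tilde C^N,\tilde D^N$, together with $\tilde Q^{N,\mathcal I}_\sigma=Q^{\mathcal I}_\sigma$.

**Assumption 3.**

- (i) The two selections are regular for $\Psi_{u,y}$ and $\Psi_{y^s}$, respectively.
- (ii) Along the observed path, the empirical covariances in Steps 1 and 3 converge to the true ones.

MP assumes (ii), and assumes that both selections have size $n_x$ and invertible $H$. The latter implies (i), by the rank bound of Lemma 3 for the two choices of $r$ in Appendix A.4. Here the two sizes may also differ and be smaller than $n_x$.

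**Theorem 1 (Consistency).** Let Assumptions 1–3 hold. For each $\mathcal I$, the algorithm is well defined for all large $N$, and the limits

$$
(\tilde A_\sigma,\tilde B_\sigma,\tilde C,\tilde D)=\lim_{N\to\infty}(\tilde A^N_\sigma,\tilde B^N_\sigma,\tilde C^N,\tilde D^N),\qquad
\tilde K_\sigma=\lim_{\mathcal I\to\infty}\lim_{N\to\infty}\tilde K^{N,\mathcal I}_\sigma
$$

exist. They are the matrices of a stationary LPV-SSA representation of $y$ with input $u$ and noise $e$. Moreover,

$$\lim_{\mathcal I\to\infty}\lim_{N\to\infty}\tilde Q^{N,\mathcal I}_\sigma=E[e(t)e(t)^T\mu_\sigma^2(t)].$$

The proof is in Appendix A.5.

**Remark 3 (The corrected step).** According to Remark 1 of MP, Step 3 is meant to subtract $\langle y^d,S_{\sigma w}y^d\rangle$ and $\langle S_\sigma y^d,S_\sigma y^d\rangle$. The formulas printed there omit $D^d$ and misplace factors $p_\sigma$. Equations (11) and (12) compute the intended quantities. The next section shows that a correction is necessary.

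## 7. Numerical example

Let $n_\mu=1$, and let $u,v$ be independent i.i.d. standard Gaussian sequences. Consider

$$x(t+1)=u(t)+v(t),\qquad y(t)=x(t)+2u(t)+v(t).$$

Here $n_x=1$, $\langle y,y\rangle=7$ and $\langle y,S_1y\rangle=3$. We use exact covariances, and both selections consist of row $(\epsilon,1)$ and column $(1,1)$.

Step 2 gives $A^d=0$, $B^d=C^d=1$ and $D^d=2$. Step 3 gives $\Psi_{y^s}(1)=1$ and $T=2$. Recursion (10) becomes $Q^{i+1}=2-1/Q^i$ with $Q^0=2$. Hence $Q^i=(i+2)/(i+1)\to1$ and $K^i\to1$, which recovers $y^s(t)=v(t)+v(t-1)$.

The formulas printed in MP give instead $\Psi_{y^s}(1)=2$ and $T=5$. Then $Q^{i+1}=5-4/Q^i$ with $Q^0=5$, so $Q^i\to4$. The limiting model has output variance $10$ rather than $7$.

## 8. Conclusion

For white inputs and i.i.d. scheduling with uncorrelated components, each step of the covariance realization algorithm computes an orthogonal projection or its covariance in one Hilbert space. With regular selections and convergent empirical covariances, consistency then follows by continuity. We have not addressed convergence rates, Markov scheduling, or minimality of the joined model (6).

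## Appendix A. Proofs

### A.1 Proof of Lemma 1

(i) Elements of $\mathcal H$ are adapted to $\mathcal F^\xi$. By (3), $S_\sigma$ may therefore be applied to $h=\sum_w\theta_w^TS_w\xi$ term by term, and $S_\sigma^*S_\tau=\delta_{\sigma\tau}I$. So the $S_w$ with $|w|=k$ are isometries with orthogonal ranges. The quantity $\sum_{|w|=k}\|S_w^*h\|^2$ is the squared norm of the projection of $h$ onto the sum of these ranges. That projection is the tail $\sum_{|w|\ge k}\theta_w^TS_w\xi$, which tends to zero.

(ii) Condition (a) is inherited from $\xi$, by adaptedness. Condition (b) holds because $\mathcal H$ is invariant under the shifts, its elements have zero mean, and $E[h(t)h'(t-k)]=\langle h,S_1^kh'\rangle$ for $k\ge0$.

(iii) Iterating (5) gives

$$z=\sum_{|w|=k}\sqrt{p_w}\,A_wS_wz+\sum_{|w|<k}\sum_\sigma\sqrt{p_{\sigma w}}\,A_wL_\sigma S_{\sigma w}\eta.$$

By (3), at each time the first sum has mean square at most $E\|z(0)\|^2\sum_{|w|=k}p_w\|A_w\|^2$. This tends to zero by (4). The second sum lies in $\mathcal P^\eta$, and hence so does its limit $z$. Now $(z,\eta)$ is ZMWSSI by (ii), and every $S_wz$ lies in $\mathcal P^\eta$, which is orthogonal to $\eta$. ∎

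### A.2 Proof of Lemma 2

(i) Since $\langle v,u\rangle=0$, we have the orthogonal decomposition $\mathcal H=\mathcal H^u\oplus\mathcal H^v$. Both summands are invariant under the shifts, so the two projections commute with the shifts. Apply these projections to

$$x=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma(A_\sigma x+B_\sigma u+K_\sigma v),\qquad y=Cx+Du+v,\tag{A.1}$$

and use Lemma 1(ii) and (iii). This gives the two representations, with $x^s$ in $\mathcal P^v$ and $\mathcal H^{y^s}\subset\mathcal H^v$.

(ii) Both $x^s$ and $\mathcal P^{y^s}$ lie in $\mathcal P^v$, hence so does $e-v$. As $v\perp\mathcal P^v$, we get $\langle e,e\rangle\ge\langle v,v\rangle>0$. Next, $e$ lies in $\mathcal H^{y^s}$, so $\mathcal P^e\subset\mathcal P^{y^s}\perp e$ and $\mathcal H^e\perp\mathcal H^u$. Thus $(e,u)$ is white and $\langle e,u\rangle=0$.

Since $S_wy-S_wy^s$ lies in $\mathcal H^u$, the closed span of $\mathcal P^y$ and $\mathcal H^u$ is $\mathcal H^u\oplus\mathcal P^{y^s}$. The projection of $y$ onto it is $y^d+(y^s-e)=y-e$.

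(iii) By Lemma 1(iii), $\hat x^d$ and $\hat x^s$ lie in $\mathcal H$. The block diagonal family $\{\sqrt{p_\sigma}\tilde A_\sigma\}$ is stable by (4). Apply Lemma 1(iii) with $z=(\hat x^d,\hat x^s)$ and $\eta=(e,u)$. ∎

### A.3 Proof of Lemma 3

The space $\mathcal P^r$ is invariant under $V_\sigma$, so $\Pi V_\sigma^*\Pi=\Pi V_\sigma^*$. Consequently

$$\mathcal X=\mathrm{span}\{\Pi V_a^*y:a\in\Sigma^*\}$$

is invariant under each $\Pi V_\sigma^*$. We have $M(ba)=\langle\Pi V_a^*y,V_br\rangle$, and an element of $\mathcal P^r$ is determined by its inner products with the $V_br$, $b\in\Sigma^+$. Hence $\dim\mathcal X$ is the rank of the Hankel matrix.

Since $\mathcal P^r\subset\mathcal P^\xi$, we have $\Pi u=0$ and $\Pi v=0$. So (A.1) gives $\Pi y=C\,\Pi x$ and $\Pi S_\sigma^*\Pi x=\sqrt{p_\sigma}A_\sigma\Pi x$. Thus $\mathcal X$ is contained in the span of $\Pi x$, and $\dim\mathcal X\le n_x$.

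Given a regular selection, define vectors $f$ and $g$ by $f_i=V_{a_i}^*y_{k_i}$ and $g_j=V_{b_j}r_{l_j}$. Then (7) reads

$$H=\langle f,g\rangle,\qquad H_\sigma=\langle f,V_\sigma g\rangle,\qquad H'_\sigma=\langle f,V_\sigma r\rangle,\qquad H''=\langle y,g\rangle.$$

Put $\hat x=H^{-1}\Pi f$. As $g$, $V_\sigma g$ and $V_\sigma r$ lie in $\mathcal P^r$,

$$\langle\hat x,g\rangle=I,\qquad\langle V_\sigma^*\hat x,g\rangle=\hat A_\sigma,\qquad\langle V_\sigma^*\hat x,r\rangle=\hat G_\sigma.$$

By the first identity, the $n$ coordinates of $\hat x$ form a basis of the $n$-dimensional space $\mathcal X$, and $h=\langle h,g\rangle\hat x$ for every $h$ in $\mathcal X$. Taking $h=\Pi y$ gives $\Pi y=\hat C\hat x$. Taking $h=\Pi V_\sigma^*\hat x$ gives $\Pi V_\sigma^*\hat x=\hat A_\sigma\hat x$, and iteration gives (9).

Finally, (9) yields $\hat A_w/c_w=\langle S_w^*\hat x,g\rangle$. By the Cauchy–Schwarz inequality and Lemma 1(i),

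$$\sum_{|w|=k}\|\hat A_w/c_w\|^2\le\sum_j\|g_j\|^2\sum_i\sum_{|w|=k}\|S_w^*\hat x_i\|^2\longrightarrow0.$$

This is the stability criterion (4). ∎

### A.4 Proofs of Lemmas 4 and 5

Let $r$ lie in $\mathcal H$. For $0\le i\le\infty$, let $\Pi_i$ be the projection onto the closed span $\mathcal P_i$ of the $S_wr$ with $1\le|w|\le i$. Thus $\Pi_0=0$ and $\Pi_\infty=\Pi$. Put $e_i=r-\Pi_ir$, and read $\infty+1$ as $\infty$.

Sorting words by their last letter gives the orthogonal decomposition

$$\mathcal P_{i+1}=\bigoplus_\sigma S_\sigma\big(\mathcal P_i\oplus\mathrm{span}\,e_i\big).$$

Each $S_\sigma$ is an isometry. Therefore, whenever $\langle e_i,e_i\rangle>0$, every $h$ in $\mathcal H$ satisfies

$$\Pi_{i+1}h=\sum_\sigma S_\sigma\Big(\Pi_iS_\sigma^*h+\langle S_\sigma^*h,e_i\rangle\langle e_i,e_i\rangle^{-1}e_i\Big).\tag{A.2}$$

**Proof of Lemma 4.** Apply Lemma 3 with $r=\Lambda_u^{-1}u$ and $c_\sigma=p_\sigma^{-1/2}$, so that $M=\Psi_{u,y}$ on $\Sigma^+$. It gives $\hat x^d$ and the stability of $\{\sqrt{p_\sigma}A^d_\sigma\}$. Here $e_\infty=r$ and $\langle r,r\rangle=\Lambda_u^{-1}$. So (A.2) with $i=\infty$ and $h=\hat x^d$ becomes, by (9),

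$$\hat x^d=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma(A^d_\sigma\hat x^d+B^d_\sigma u).$$

Also $y^d=\Pi y+\langle y,u\rangle\Lambda_u^{-1}u=C^d\hat x^d+D^du$. Lemma 1(iii) concludes the proof. ∎

**Proof of Lemma 5.** Apply Lemma 3 with $r=y^s$ and $c_\sigma=1$. Since $y^d\perp\mathcal H^{y^s}$, we have $M=\Psi_{y^s}$ and $\Pi y^s=\Pi y$. We obtain $\hat x^s$ and the stability of $\{\sqrt{p_\sigma}A^s_\sigma\}$.

For $0\le i\le\infty$, put $z_i=\Pi_i\hat x^s$. Define $P^i=\langle z_i,z_i\rangle$, so that $P^0=0$, and define $Q^i_\sigma,K^i_\sigma$ by the first two lines of (10). We show that the third line then holds.

By (9), $\Pi_iy^s=C^sz_i$ and $\Pi_iS_\sigma^*\hat x^s=\sqrt{p_\sigma}A^s_\sigma z_i$. Hence

$$
\begin{aligned}
\langle e_i,e_i\rangle&=T_\sigma-C^sP^i(C^s)^T=Q^i_\sigma/p_\sigma,\\
\langle S_\sigma^*\hat x^s,e_i\rangle&=G_\sigma-\sqrt{p_\sigma}A^s_\sigma P^i(C^s)^T.
\end{aligned}
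$$

Projecting onto a smaller space leaves a larger error, so $\langle e_i,e_i\rangle\ge\langle e,e\rangle>0$ by Lemma 2(ii). Thus $Q^i_\sigma>0$, and (A.2) becomes

$$z_{i+1}=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma(A^s_\sigma z_i+K^i_\sigma e_i).\tag{A.3}$$

The terms on the right are mutually orthogonal, and $z_i\perp e_i$. Taking covariances gives the third line of (10).

The spaces $\mathcal P_i$ increase and their union is dense in $\mathcal P_\infty$, so $z_i\to\hat x^s$. Therefore $P^i\to P^\infty$, $Q^i_\sigma\to Q^\infty_\sigma>0$ and $K^i_\sigma\to K^\infty_\sigma=:K^s_\sigma$. By (3),

$$Q^\infty_\sigma=p_\sigma\langle e,e\rangle=E[e(t)e(t)^T\mu_\sigma^2(t)].$$

For $i=\infty$, (A.3) is the required state equation, and $y^s=C^s\hat x^s+e$. Lemma 1(iii) concludes the proof. ∎

### A.5 Proof of Theorem 1

First run the algorithm on the true covariances. By Lemma 4, Step 2 gives a stationary representation of $y^d$. Taking covariances in its state equation shows that $X=\langle\hat x^d,\hat x^d\rangle$ solves (11). The matrix $I-\sum_\sigma p_\sigma A^d_\sigma\otimes A^d_\sigma$ is invertible by stability, so this is the only solution.

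Now $u\perp\mathcal P^u$, while $\hat x^d$ and $S_\sigma y^d$ lie in $\mathcal P^u$. Using (9) and then the state equation, we find

$$
\begin{aligned}
\langle y^d,S_{\sigma w}y^d\rangle&=C^d\langle S_w^*\hat x^d,S_\sigma y^d\rangle=\sqrt{p_w}\,C^dA^d_w\langle S_\sigma^*\hat x^d,y^d\rangle\\
&=\sqrt{p_{\sigma w}}\,C^dA^d_w\big(A^d_\sigma X(C^d)^T+B^d_\sigma\Lambda_u(D^d)^T\big),\\
\langle S_\sigma y^d,S_\sigma y^d\rangle&=\langle y^d,y^d\rangle=C^dX(C^d)^T+D^d\Lambda_u(D^d)^T.
\end{aligned}
$$

Since $\mathcal H^{y^s}\perp\mathcal H^u$, each covariance of $y$ is the sum of the corresponding covariances of $y^d$ and $y^s$. So (12) returns exactly $\Psi_{y^s}$ and $T_\sigma$. By Lemmas 5 and 2(iii), the output of the algorithm converges as $\mathcal I\to\infty$ to the matrices of a stationary representation of $y$ with input $u$ and noise $e$, and to the stated noise covariances.

Finally, fix $\mathcal I$. The algorithm applies finitely many sums, products and inversions to finitely many covariances. The inverted matrices that depend on the data are the two matrices $H$, the matrix $I-\sum_\sigma p_\sigma A^d_\sigma\otimes A^d_\sigma$, and the $Q^i_\sigma$ with $i\le\mathcal I$. All are nonsingular at the true covariances, so the algorithm is defined and continuous near them. By Assumption 3(ii), its output converges as $N\to\infty$ to its output on the true covariances. Letting $\mathcal I\to\infty$ proves the theorem. ∎
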